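# Lipschitz Contextual Bandits in High Dimension: Minimax Regret and the Value of Learned Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical regret bounds for Lipschitz contextual bandits are linear in the horizon $T$ once the context dimension $d$ exceeds $\log T$. We determine the minimax regret in this regime, up to universal constants, with no sparsity assumption and for every compact arm space of diameter one. Suppose there are $A$ arms, payoffs are Lipschitz in the maximum norm, and the contexts have Kullback–Leibler divergence at most $\kappa$ from uniform. Then the minimax regret has order
$$T\min\Big\{1,\ \frac{\log A+\kappa}{\log(2+T/\log 2d)}\Big\}.$$
We also determine what partitions can achieve. For two arms, uniform contexts and a wide range of dimensions, partitions chosen without the rewards have regret $\Theta(T)$. Learned decision trees achieve $\Theta(T/\log\log T)$, and no convex partitions of comparable size do better. The optimum is $\Theta(T/\log T)$.

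## 1 Introduction

A contextual bandit algorithm chooses actions from side information while it learns their payoffs. The side information is often plentiful: a clinic may record hundreds of measurements per patient before choosing among a few treatments. Lipschitz continuity is a natural model here, since it says only that similar patients respond similarly.

The standard algorithms divide the space into cells of small diameter [15, 19, 21]. With two arms and contexts in $[0,1]^d$, they have regret of order $T^{(d+1)/(d+2)}$, which is optimal for fixed $d$. But this quantity is at least $T/e$ when $d\ge\log T$. For a million rounds, that happens at $d=14$.

Wang, Ye, Geng and Rudin [22] proposed two ways to make such algorithms practical. Their TreeUCB and Contextual TreeUCB learn the partition with a decision tree. Their softened index drops the restriction that estimates be constant within cells. They support both ideas experimentally. Their regret guarantee, however, needs shrinking diameters, and so at least $2^d$ cells. This leaves two questions. Can a learned partition succeed on the *whole* Lipschitz class when prescribed partitions fail? Is there a further gain from abandoning partitions?

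Both answers are yes. For two arms, uniform contexts and $(\log T)^2\le d\le e^{\sqrt T}$, we prove the following minimax rates.

| Decision rule in each round | Regret |
|---|---|
| At most $T^2$ cells, chosen without the rewards | $\Theta(T)$ |
| At most $T^2$ learned convex cells | $\Theta(T/\log\log T)$ |
| Unrestricted | $\Theta(T/\log T)$ |

The last line is a special case of a formula for general arm spaces and dependent contexts.

**Relation to prior work:** Existing high-dimensional results use additional structure, such as sparsity [11] or conditions on a kernel and the covariates [13]. Bull [9] and Wanigasekara and Yu [23] learn partitions to exploit favorable instances. Our bounds hold for the full Lipschitz class.

The closest idea is Austin's theorem [2], an analogue of Friedgut's junta theorem [12]. It says that a Lipschitz function in the maximum norm is close in $L^1$ to a function of boundedly many coordinates. Together with Exp4, it already implies some sublinear rate for two arms and uniform contexts. Theorem 3 shows that gridding the selected coordinates cannot give the optimal rate.

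Finer descriptions are known on the Boolean cube. Kelman et al. [14] concentrate the spectrum of a function of total influence $k$ and constant variance on $2^{O(k\log k)}$ characters. Eskenazis, Ivanisvili and Streck [10] bound the metric entropy of low-degree polynomials, and Biau [5] studies regression under an influence constraint. We need a packing bound with exponent $O(k)$, and prove it as a lemma. An $L^1$ or $L^2$ bound is not enough for many arms or dependent contexts, so we use it to construct approximations whose errors have exponential tails.

Our contributions are: **1)** matching upper and lower regret bounds for $d\ge\log T$, for every arm space and divergence (Theorems 1 and 2); **2)** a cover of the Lipschitz class with exponential error tails and entropy logarithmic in $d$ (Lemma 1); **3)** the exact rates of prescribed and learned partitions (Theorem 3). These results concern statistical cost. The algorithms are not computationally efficient.

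## 2 Main results

### 2.1 The covering algorithm

Logarithms are natural unless marked otherwise. The letters $c,C$ denote positive universal constants, and $\lambda$ is Lebesgue measure on a unit cube.

Contexts lie in $[0,1]^d$, with $d\ge2$. Arms lie in a compact metric space $(\mathcal A,\operatorname{dist})$ of diameter one. Let $\mathcal N(r)$ be the least number of closed balls of radius $r$ that cover $\mathcal A$. The payoff $f$ takes values in $[0,1]$ and satisfies
$$|f(z,a)-f(z',a')|\le\|z-z'\|_\infty+\operatorname{dist}(a,a').\tag{1}$$
Since $d^{-1/p}\|\cdot\|_p\le\|\cdot\|_\infty$, this includes Lipschitz payoffs for every $\ell_p$ metric scaled to give the cube diameter one.

In round $t$, the agent sees a context $z_t$, which may depend on the past. It plays $a_t$ and receives $y_t\in[0,1]$ with conditional mean $f(z_t,a_t)$. Its regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_a f(z_t,a)-f(z_t,a_t)\Big).$$

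**Definition 1 (Divergence and rate).** The contexts have *divergence at most $\kappa$* if their average law $\bar\mu=\frac1T\sum_t\operatorname{Law}(z_t)$ satisfies $\mathrm{KL}(\bar\mu\|\lambda)\le\kappa$. Put
$$\ell=\log\Big(2+\frac{T}{\log 2d}\Big),\qquad \rho=\min\Big\{1,\ \inf_{r>0}\Big(r+\frac{\log\mathcal N(r)+\kappa}{\ell}\Big)\Big\}.$$

Let $\mathcal L_d$ be the class of functions $[0,1]^d\to[0,1]$ that are 1-Lipschitz in the maximum norm.

**Definition 2 (Exponential cover).** A finite set $\mathcal G\subset\mathcal L_d$ is an *exponential cover of order $n$* if every $f\in\mathcal L_d$ has some $g\in\mathcal G$ with
$$\int e^{n|f-g|/2}\,d\lambda\le13.$$

The constant $C_0$ below comes from Lemma 1.

> **Algorithm 1.**
> 1. Choose $r$ minimizing $r+\ell^{-1}\log\mathcal N(r)$ within a factor of two. Keep the $A=\mathcal N(r)$ centers of a cover of $\mathcal A$.
> 2. Let $\mathcal G$ be a smallest exponential cover of order $n=\max\{1,\lfloor\ell/(2C_0)\rfloor\}$.
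> 3. Let $\Pi$ consist of the policies $z\mapsto\arg\max_a g_a(z)$, for $(g_a)\in\mathcal G^A$, with ties broken in a fixed order.
> 4. Run Exp4 over $\Pi$.

**Theorem 1.** *For every payoff satisfying (1) and all contexts of divergence at most $\kappa$, Algorithm 1 has $R_T\le CT\rho$.*

The algorithm does not know $\kappa$. No independence is required between coordinates or between rounds. Theorem 2 gives a matching lower bound for $d\ge\log T$.

For $A$ arms at mutual distance one, $\rho=\min\{1,(\log A+\kappa)/\ell\}$. For arms in $[0,1]^p$ with the maximum norm, $\kappa=0$ and $\ell\ge2p$, the rate $\rho$ has order $(p/\ell)\log(\ell/p)$.

The proof uses two standard claims and two lemmas.

**Claim 1** ([1]; [8, Theorem 4.2]). *Let $\Pi$ be a finite class of policies with $A$ arms. Exp4 draws a policy from $\Pi$ before each round and follows it in that round. For every $\pi\in\Pi$, even with adaptively chosen contexts,*
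$$\mathbb E\sum_{t=1}^T\big(f(z_t,\pi(z_t))-f(z_t,a_t)\big)\le\sqrt{2TA\log|\Pi|}.$$

All norms of functions refer to uniform probability measures, and $\|\cdot\|$ is the $L^2$ norm. For $F$ on $\{-1,1\}^N$, put
$$D_iF(\omega)=\tfrac12\big(F(\omega)-F(\omega^{\oplus i})\big),\qquad I(F)=\sum_i\|D_iF\|_1,$$
where $\omega^{\oplus i}$ has bit $i$ flipped. For a Lipschitz function $F$ on a unit cube, put $V(F)=\sum_i\|\partial_iF\|_1$. By Rademacher's theorem, $\sum_i|\partial_if|\le1$ almost everywhere when $f\in\mathcal L_d$.

The next claim is the binary encoding of Bourgain et al. [6].

**Claim 2.** *Let $\bar F$ be the conditional mean of $F$ given the first $b$ binary digits of every coordinate, viewed as a function of those digits. Then $I(\bar F)\le V(F)$ and $\|F-\bar F\|_1\le2^{-b}V(F)$.*

*Proof.* Moving coordinate $i$ within its dyadic interval of length $u$ changes $F$ by at most the integral of $|\partial_iF|$ over that interval. The mean change is therefore at most $u\|\partial_iF\|_1$. Flipping digit $l$ is such a move with $u=2^{1-l}$, and summing over $l$ and $i$ proves the first bound. For the second, average one coordinate at a time with $u=2^{-b}$. Each averaging is an $L^1$ contraction. ∎

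**Lemma 1 (Exponential covering).** *There is a universal $C_0$ such that, for every integer $n\ge1$, some exponential cover of order $n$ has*
$$\log|\mathcal G|\le e^{C_0n}\log 2d.$$

**Lemma 2 (Packing).** *Let $k\ge1$. Let $\mathcal F$ be a family of Lipschitz functions $[0,1]^m\to[-1,1]$ with $V(F)\le k$ and pairwise $L^2$ distances at least $3/4$. Then $\log|\mathcal F|\le e^{Ck}\log 2m$.*

#### 2.1.1 Proof of Lemma 1 from Lemma 2

We repeatedly repair an approximation on the set where it is poor. The excess error has gradient only on that set, as in Maz'ya's truncation method [16]. This makes every repair about equally cheap, however small the set is.

We build sets $\mathcal G_0,\dots,\mathcal G_n\subset\mathcal L_d$. For each $f\in\mathcal L_d$, we find $g_q\in\mathcal G_q$ such that
$$\lambda\{|f-g_q|>q/n\}\le2^{-q},\qquad \lambda\{g_{q+1}\ne g_q\}\le2^{-q}.\tag{2}$$
Start with $\mathcal G_0=\{0\}$.

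Fix $q<n$ and $g\in\mathcal G_q$. For each $f\in\mathcal L_d$ with $\lambda\{|f-g|>q/n\}\le2^{-q}$, define the excess
$$h_f=\operatorname{sign}(f-g)\,(|f-g|-q/n)_+.$$
It is 2-Lipschitz and bounded by one. Both $h_f$ and, almost everywhere, its gradient vanish outside a set of measure $2^{-q}$. Hence $\|h_f\|_1\le2^{-q}$ and $V(h_f)\le2^{1-q}$.

Call two such functions $f,f'$ *far* if $\lambda\{|h_f-h_{f'}|>1/n\}>2^{-q-1}$. To bound the size of a pairwise far family, put $m=2^{q+2}$ and define
$$F_f=\cos\Big(2\pi\phi+n\sum_{i=1}^m(4\xi_i-2)\,h_f(z^{(i)})\Big).$$
Here $\phi,\xi_i\in[0,1]$ and $z^{(i)}\in[0,1]^d$ are separate variables. Differentiation gives
$$V(F_f)\le2\pi+m\big(4n\|h_f\|_1+2nV(h_f)\big)\le39n.$$
Write $\operatorname{sinc}x=\sin x/x$. Integrating over $\phi$, and then over the independent pairs $(\xi_i,z^{(i)})$, gives
$$\|F_f-F_{f'}\|^2=1-\Big(\int\operatorname{sinc}\big(2n(h_f-h_{f'})\big)\,d\lambda\Big)^m.$$
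We have $|\operatorname{sinc}x|\le1/2$ for $|x|\ge2$. So for far functions the integral has absolute value at most $1-1/m$, and $\|F_f-F_{f'}\|\ge\sqrt{1-1/e}>3/4$. Lemma 2, in dimension $m(d+1)+1$, bounds the logarithm of the size of a pairwise far family by $e^{Cn}\log2d$.

Take a maximal pairwise far family. For each of its members $f'$, put into $\mathcal G_{q+1}$ the function
$$g+h_{f'}=\operatorname{median}\{g,\ f'-q/n,\ f'+q/n\}.$$
This function is 1-Lipschitz and lies between $g$ and $f'$, so it belongs to $\mathcal L_d$.

If $g_q=g$ for a function $f$, maximality gives a member $f'$ that is not far from $f$. Set $g_{q+1}=g+h_{f'}$. Then $|f-g_{q+1}|\le q/n+|h_f-h_{f'}|$, so (2) continues to hold.

Each step adds at most $e^{Cn}\log2d$ to $\log|\mathcal G_q|$, so $\mathcal G_n$ has the required size. By (2),
$$\lambda\{|f-g_n|>q/n\}\le3\cdot2^{-q}$$
for $q\le n$, and the set is empty for $q>n$. Therefore
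$$\int e^{n|f-g_n|/2}\,d\lambda\le1+3\sum_{q\ge0}\big(e^{(q+1)/2}-e^{q/2}\big)2^{-q}<13.\qquad∎$$

#### 2.1.2 Combining codes for rows and columns

We prove Lemma 2 by repeatedly splitting the variables into two groups. This subsection supplies the inequality that recombines them.

All random functions here take finitely many values. For such a function $G$, define
$$\operatorname{err}(G,s)=\min_{\log|\mathcal C|\le s}\ \mathbb E\min_{g\in\mathcal C}\|G-g\|^2,$$
where $\mathcal C$ ranges over nonrandom sets of functions, called codebooks. This error is nonincreasing in $s$. It does not increase when a linear contraction is applied to $G$.

If $Z$ takes at most $e^u$ values, we may use a different codebook for each value of $Z$ at the cost of adding $u$ to $s$. Also, for $\gamma>0$,
$$\operatorname{err}(G,s)\le(1+\gamma)\operatorname{err}(G',s)+(1+1/\gamma)\,\mathbb E\|G-G'\|^2.\tag{3}$$

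**Lemma 3.** *Let $F:\mathcal X\times\mathcal Y\to[-1,1]$ be random, with $\mathcal X,\mathcal Y$ finite. Put $F_{\rm row}=F(x,\cdot)$ and $F_{\rm col}=F(\cdot,y)$, for uniform $x,y$ independent of $F$. Let $P$ act on the variable $y$ and $Q$ on the variable $x$. Suppose both are self-adjoint $L^2$ contractions with $L^\infty$ operator norm at most $B\ge1$. For $s>0$, an integer $L\ge1$ and $s'=32L^7B^8s^2$,*
$$\sum_{i<L}\operatorname{err}(PQF,2^is')\le\sum_{a<L}\operatorname{err}(PF_{\rm row},2^as)+\sum_{b<L}\operatorname{err}(QF_{\rm col},2^bs)+\frac1L.$$
*All indices start at zero.*

*Proof.* Take optimal codebooks for the terms on the right, clipped to $[-B,B]$. Let $U_a$ be the matrix whose row $u_{a,x}$ is the nearest codeword to row $x$ of $PF$. Define $V_b$, with columns $v_{b,y}$, from $QF$ in the same way.

We first make row and column codewords nearly independent by conditioning, using the pinning idea of [3, 17, 20]. Let $\eta=1/(32L^6B^8)$, and write $\mathrm{MI}$ for mutual information. We construct successively finer functions $Z_0,\dots,Z_{L-1}$ of $F$ such that
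$$\mathbb E_{x,y}\,\mathrm{MI}(u_{a,x};v_{b,y}\mid Z_i)\le\eta\qquad\text{whenever }a+b\le i.\tag{4}$$

Start with a constant $Z$, and consider the potential
$$\Phi(Z)=\sum_{a<L}\frac{\mathbb E_xH(u_{a,x}\mid Z)}{2^as}\in[0,L].$$
At stage $i$, suppose that a pair $(a,b)$ violates (4). Choose $y$ with $\mathbb E_x\mathrm{MI}(u_{a,x};v_{b,y}\mid Z)>\eta$, and append $v_{b,y}$ to $Z$. This adds at most $2^bs$ to the logarithm of the number of values of $Z$. It lowers $\Phi$ by more than $\eta/(2^as)$.

The stage therefore ends, and we call its result $Z_i$. Through stage $i$, each unit of decrease in $\Phi$ costs at most $2^is^2/\eta$. So $Z_i$ takes at most $\exp(2^is')$ values. Put $Z_L=F$.

Define
$$\Gamma_{ab}(Z)=\mathbb E_{x,y}\,\mathbb E\operatorname{Cov}\big((PU_a)(x,y),(QV_b)(x,y)\mid Z\big).$$
The two arguments are functions of $u_{a,x}$ and $v_{b,y}$ respectively, and are bounded by $B^2$. Pinsker's inequality, Jensen's inequality and (4) give
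$$|\Gamma_{ab}(Z_i)|\le B^4\sqrt{2\eta}=\frac1{4L^3}\qquad(a+b\le i<L).$$
Also $\Gamma_{ab}(Z_L)=0$.

Let $\Delta_i=\mathbb E[\,\cdot\mid Z_{i+1}]-\mathbb E[\,\cdot\mid Z_i]$. The operators $P,Q$ are self-adjoint, and commute with each other and with $\Delta_i$. For $a+b=i$, the law of total covariance gives
$$\mathbb E\langle\Delta_iQU_a,\Delta_iPV_b\rangle=\mathbb E\langle\Delta_iPU_a,\Delta_iQV_b\rangle=\Gamma_{ab}(Z_i)-\Gamma_{ab}(Z_{i+1})\le\frac1{2L^3}.$$

Any vectors satisfy $\|g\|^2\le\|g-u\|^2+\|g-v\|^2+2\langle u,v\rangle$, since the difference is $\|g-u-v\|^2$. With $G=PQF$ and $a+b=i$, this yields
$$\mathbb E\|\Delta_iG\|^2\le\mathbb E\|\Delta_i(G-QU_a)\|^2+\mathbb E\|\Delta_i(G-PV_b)\|^2+L^{-3}.$$
Sum over the at most $L^2$ pairs with $a+b<L$. By orthogonality of martingale differences, the left side becomes
$$\sum_{i<L}(i+1)\,\mathbb E\|\Delta_iG\|^2=\sum_{i<L}\mathbb E\|G-\mathbb E[G\mid Z_i]\|^2\ge\sum_{i<L}\operatorname{err}(G,2^is').$$
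For fixed $a$, the first terms on the right sum to at most
$$\mathbb E\|G-QU_a\|^2\le\mathbb E\|PF-U_a\|^2=\operatorname{err}(PF_{\rm row},2^as).$$
The second terms are treated in the same way. ∎

#### 2.1.3 Proof of Lemma 2

Reducing degree by a random split of the variables goes back to Bourgain and Kalai [7] and Kelman et al. [14]. Lemma 3 lets us do this without losing a constant factor at each split.

Apply Claim 2 with $b=\lceil\log_2(128k)\rceil$. Then $\|F-\bar F\|^2\le2\|F-\bar F\|_1\le1/64$. It suffices to show that a family of functions $\{-1,1\}^N\to[-1,1]$ with $I(F)\le k$ and pairwise distances at least $1/2$ has
$$\log|\mathcal F|\le e^{Ck}\log(N+2).\tag{5}$$

Write $\hat F(S)$ for the Fourier–Walsh coefficients. Throughout, $j\ge j_0$ for a sufficiently large universal $j_0$, and
$$w_j=2^{3j/4},\quad k_j=2^j+w_j,\quad\tau_j=64^{-j},\quad L_j=8^j,\quad M_j=2^{10\cdot2^j}.$$

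**Step 1: degree cutoffs.** Put $\nu=\lceil w_j\rceil$. Let $\Lambda_j$ multiply $\hat F(S)$ by $m_j(|S|)$, where
$$m_j(t)=\mathbb P\big\{\operatorname{Bin}(\nu,2^{-t/k_j})\ge\nu/2\big\}.$$
This is a self-adjoint $L^2$ contraction. The noise operator $\mathsf N$ with multiplier $2^{-|S|/k_j}$ is an $L^\infty$ contraction, and
$$\Lambda_j=\sum_{i\ge\nu/2}\binom\nu i\mathsf N^i(\mathrm{Id}-\mathsf N)^{\nu-i}.$$
So the $L^\infty$ operator norm of $\Lambda_j$ is at most $B_j=3^{\lceil w_j\rceil}$.

If $|t-k_j|\ge w_j/50$, then $|2^{-t/k_j}-1/2|\ge c2^{-j/4}$. Hoeffding's inequality bounds the relevant binomial tail by $\exp(-c2^{j/4})\le\tau_j$. Thus
$$m_j(t)\ge1-\tau_j\ \text{ for }t\le k_j-\tfrac{w_j}{50},\qquad m_j(t)\le\tau_j\ \text{ for }t\ge k_j+\tfrac{w_j}{50}.\tag{6}$$

Assign each bit independently and uniformly to $X$ or $Y$. For every $S$,
$$\mathbb E\Big[m_{j+1}(|S|)^2\big(1-m_j(|S\cap X|)\,m_j(|S\cap Y|)\big)^2\Big]\le2\tau_j.\tag{7}$$
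If $|S|\ge k_{j+1}+w_{j+1}/50$, this follows from (6). Otherwise $|S|/2\le2^j+0.86w_j$. By Hoeffding's inequality, both intersections then have size at most $2^j+0.96w_j$, except with probability $2\exp(-c2^{j/2})\le\tau_j$. When they do, (6) bounds the expression by $4\tau_j^2$. This proves (7).

**Step 2: discarding weak bits.** This is Friedgut's argument [12]. Let $J$ consist of the $M_j$ bits with largest $\|D_iF\|_1$, or of all bits if there are fewer. Put $F^J=\mathbb E[F\mid\omega_J]$ and $K=2^{j+1}$.

Hypercontractivity [18, Chapter 9] states that $\sum_S3^{-|S|}\hat g(S)^2\le\|g\|_{4/3}^2$. Since $|D_iF|\le1$, it gives
$$\sum_{|S|\le K,\ S\not\subset J}\hat F(S)^2\le3^K\sum_{i\notin J}\|D_iF\|_1^{3/2}\le3^KM_j^{-1/2}I(F)^{3/2}.$$
The left side is also at most one. It is therefore at most $(3^KM_j^{-1/2})^{2/3}I(F)\le\tau_jI(F)$.

By (6), $\Lambda_jF$ has squared Fourier mass at most $\tau_j(1+I(F))$ outside $\{S\subset J:|S|\le K\}$. In particular,
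$$\|\Lambda_j(F-F^J)\|^2\le\tau_j(1+I(F)).\tag{8}$$

There are at most $(N+2)^{M_j}$ choices of $J$. For each, the retained characters span a space of dimension at most $(M_j+1)^K\le2^{22\cdot4^j}$. Take a $\sqrt{\tau_j}$-net of the unit ball in each space. For every random $F$, these nets show that
$$\operatorname{err}\big(\Lambda_jF,\ 2^{L_j}\log(N+2)\big)\le\tau_j(2+\mathbb EI(F)).\tag{9}$$

**Step 3: induction.** We construct $\alpha_j\le C$ and $M_j\le s_j\le\exp(C2^j)$ such that, for all $N\ge0$ and all random $F:\{-1,1\}^N\to[-1,1]$,
$$\sum_{i<L_j}\operatorname{err}\big(\Lambda_jF,\ 2^is_j\log(N+2)\big)\le\alpha_j\big(2^j+\mathbb EI(F)\big).\tag{10}$$
At $j_0$, take $\alpha_{j_0}=L_{j_0}$ and $s_{j_0}=M_{j_0}$. This works because each error is at most one.

Assume (10) at $j$, and write $L=L_{j+1}$ and $M=M_{j+1}$. Choose $J$ as in Step 2 at level $j+1$, and condition on its value. For a split $J=X\sqcup Y$, let $P$ and $Q$ be $\Lambda_j$ acting on the bits in $Y$ and $X$ respectively. By (7), some split depending only on $J$ satisfies
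$$\mathbb E\big[\|\Lambda_{j+1}(F^J-PQF^J)\|^2\mid J\big]\le2\tau_j.\tag{11}$$

The rows and columns of $F^J$ have at most $M$ bits. Their expected values of $I$ sum to $\mathbb E[I(F^J)\mid J]$, which is at most $\mathbb E[I(F)\mid J]$.

Apply Lemma 3 with $B=B_j$ and $s=s_j\log(M+2)$. Bound the first $L_j$ terms of each sum on its right side by (10), and the remaining terms by (9). Conditionally on $J$, we obtain
$$\sum_{i<L}\operatorname{err}(PQF^J,2^is')\le(\alpha_j+L\tau_j)\big(2^{j+1}+\mathbb E[I(F)\mid J]\big)+\frac1L.$$

Apply the contraction $\Lambda_{j+1}$, and remove the conditioning at cost $M\log(N+2)$. The errors in (8) and (11) have disjoint Fourier supports, so
$$\mathbb E\|\Lambda_{j+1}F-\Lambda_{j+1}PQF^J\|^2\le3\tau_j(1+\mathbb EI(F)).$$
Now (3), with $\gamma=2^{-j}$, proves (10) at $j+1$ with
$$s_{j+1}=2s'+M,\qquad\alpha_{j+1}=(1+2^{-j})\big(\alpha_j+L\tau_j+1/L\big)+3L(1+2^j)\tau_j.$$

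For large $j_0$, we have $\alpha_{j+1}\le(1+2^{-j})\alpha_j+2^{-j}$, so $\alpha_j$ stays bounded. Since $M=M_j^2\le s_j^2$, the definition of $s'$ gives
$$\log s_{j+1}\le2\log s_j+C2^{3j/4}.$$
Dividing by $2^{j+1}$ and summing shows that $\log s_j\le C2^j$.

**Step 4: the packing bound.** Let $F$ be uniform on the family in (5). Since $\sum_S|S|\hat F(S)^2=\sum_i\|D_iF\|^2\le k$, (6) gives
$$\|F-\Lambda_jF\|^2\le\tau_j+k/2^j.$$
Let $C_1$ be a large integer constant. Take the least $j\ge j_0$ with $2^j\ge C_1k$, and put $i=C_12^j<L_j$. The terms in (10) are nonincreasing, so term $i$ is at most $2\alpha_j/C_1$. For large $C_1$, (3) gives
$$\operatorname{err}\big(F,\ e^{Ck}\log(N+2)\big)\le1/64.$$
At least half the family is therefore at distance less than $1/4$ from a codeword. No codeword is that close to two members. This proves (5). ∎

#### Proof of Theorem 1

Since $R_T\le T$, we may assume that $\rho$ is below a small universal constant. The choice of $r$ gives $r+\ell^{-1}\log A\le2\rho$. Hence $r<1/2$, $A\ge2$, $\log A\le\ell/8$, and $\ell$ is large.

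For each retained arm $a$, choose $g_a\in\mathcal G$ approximating $f(\cdot,a)$ as in Definition 2. Put $W(z)=\max_a|f(z,a)-g_a(z)|$. The corresponding policy loses at most $r+2W(z)$ at context $z$.

We have $\int e^{nW/2}d\lambda\le13A$. The variational formula for relative entropy gives
$$\int W\,d\bar\mu\le\frac2n(\kappa+\log13A).$$
Lemma 1 gives $\log|\Pi|\le Ae^{\ell/2}\log2d$, and $\log2d\le2Te^{-\ell}$. By Claim 1,
$$\frac{R_T}{T}\le r+\frac4n(\kappa+\log13A)+2Ae^{-\ell/4}.$$
Here $n\ge c\ell$ and $Ae^{-\ell/4}\le e^{-\ell/8}\le8/\ell$. Since $A\ge2$, the right side is at most $C\rho$. ∎

### 2.2 The matching lower bound

**Theorem 2.** *Let $d\ge\max\{2,\log T\}$ and $\kappa\ge0$. There is a law $\mu$ with $\mathrm{KL}(\mu\|\lambda)\le\kappa$ for which the following holds. With i.i.d. contexts from $\mu$ and Bernoulli rewards, every algorithm has $R_T\ge cT\rho$ for some payoff satisfying (1).*

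*Proof.* A few coordinates will select a cell, and the payoff in that cell will depend on one unknown further coordinate. This device appears on the Boolean cube in [10]. Lipschitz continuity forces the signal to vanish near cell boundaries. We offset this either by giving the arms different grids or by keeping contexts away from the boundaries.

**The grids.** Put $k=\lceil\ell/8\rceil$. Since $\log2\le\ell\le2d$, we have $k\le d/2$ and $k\le2\ell$. Let $\gamma\le1/128$ be a sufficiently small universal constant. Fix a universal $h\le\gamma^2/(2e^8)$ with $1/h$ an integer, and put
$$\varepsilon=h\rho/64,\qquad r=\rho/4.$$

A vector $\theta\in\{0,1\}^k$ defines a grid that cuts coordinate $i\le k$ at $h\mathbb Z+\theta_ih/2$. Let $b_\theta(z)$ be the distance from $z$ to the nearest cut, capped at $\varepsilon$.

We choose $\mu$ and $\theta_1,\dots,\theta_A$, with $2\le A\le\min\{\mathcal N(r),2^k\}$, such that
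$$\mu\{z:b_{\theta_a}(z)=\varepsilon\text{ for some }a\}\ge1/4.\tag{12}$$
By the definition of $\rho$, $\log\mathcal N(r)+\kappa\ge3\rho\ell/4$. So one of two cases applies.

*Case 1: $\log\mathcal N(r)\ge\rho\ell/4$.* Take $\mu=\lambda$ and $A=\min\{\mathcal N(r),2^k\}$. Then $\log_2A\ge\rho k/8$.

Let $v(z)$ count the coordinates $i\le k$ at distance less than $\varepsilon$ from $(h/2)\mathbb Z$. Its mean is $4\varepsilon k/h=\rho k/16$, so $v(z)\le\log_2A$ with probability at least $1/2$. A uniformly random $\theta$ has $b_\theta(z)=\varepsilon$ with probability $2^{-v(z)}$. With $A$ independent random grids, the expected measure in (12) is thus at least $(1-1/e)/2$. Some choice satisfies (12).

*Case 2: $\kappa\ge\rho\ell/4$.* Take $A=2$ and $\theta_1=\theta_2=0$. Let $\mu$ be $\lambda$ conditioned on $b_0(z)=\varepsilon$. Then (12) holds, and
$$\mathrm{KL}(\mu\|\lambda)=-k\log(1-2\varepsilon/h)\le\rho k/16\le\kappa.$$

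In both cases every cell has probability at most $h^k$. The last $d-k$ coordinates are independent, uniform, and independent of the first $k$.

**The payoffs.** Choose arms $x_1,\dots,x_A$ at pairwise distances greater than $r\ge2\varepsilon$. They exist because a maximal such set is a cover of radius $r$.

For every $a$ and every cell of grid $\theta_a$, independently draw a uniform pair from $\{-1,1\}\times\{k+1,\dots,d\}$. Write $(\sigma_a(z),i_a(z))$ for the pair of the cell containing $z$. Define
$$f(z,x)=\frac12+\sum_{a=1}^A\min\big\{b_{\theta_a}(z),(\varepsilon-\operatorname{dist}(x,x_a))_+\big\}\,\sigma_a(z)\Big(z_{i_a(z)}-\frac12\Big).$$
For each $x$, at most one summand can be nonzero. It is 1-Lipschitz in $z$ within each cell and vanishes on the cuts, so it is 1-Lipschitz on the cube. The separation of the arms makes $f$ 1-Lipschitz in $x$. Thus (1) holds.

Given $z$, the variables $f(z,x_a)-1/2$ are independent and centered. On the event in (12), play an arm with $b_{\theta_a}(z)=\varepsilon$ if its mean exceeds $1/2$, and another fixed arm otherwise. This gains $\varepsilon/8$ on average. Hence
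$$\mathbb E\max_xf(z_t,x)\ge\frac12+\frac\varepsilon{32}.\tag{13}$$

**What the agent can learn.** Fix a round $t$. For each $a$, count the earlier contexts in the same $\theta_a$-cell as $z_t$. Let $n$ be the sum of these counts. Since $T\le e^{8k}\log2d$,
$$\mathbb En\le ATh^k\le\gamma^{2k}\log2d.$$
So $n\le\gamma^k\log2d$ except with probability $\gamma$.

Condition on the history and the first $k$ coordinates of $z_t$. Each reward depends on at most one hidden pair, so the pairs remain independent under the posterior. One reward changes a likelihood ratio by a factor of at most $e$. Each pair has at least $d$ possible values. The posterior $p_a$ of $(\sigma_a(z_t),i_a(z_t))$ is therefore at most $e^n/d$ pointwise, and it is uniform if $n=0$.

Once $z_t$ is revealed, every arm has posterior mean at most $1/2+\varepsilon\max_a|\beta_a|$, where
$$\beta_a=\sum_{i>k}\big(p_a(1,i)-p_a(-1,i)\big)\Big(z_{t,i}-\frac12\Big).$$
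We have $|\beta_a|\le1/2$. Averaging over the last $d-k$ coordinates gives $\mathbb E\beta_a^2\le e^n/d$.

Consider the event $n\le\gamma^k\log2d$. If $\gamma^k\log2d<1$, then $n=0$ and every $\beta_a$ vanishes. Otherwise $\log2d\ge\gamma^{-k}\ge\max\{A,1/\gamma\}$. The conditional mean of $\max_a|\beta_a|$ is then at most
$$\sqrt{Ae^n/d}\le\sqrt{(2d)^\gamma\log(2d)/d}\le1/128,$$
provided $\gamma$ is small enough.

Overall, $\mathbb E\max_a|\beta_a|\le1/64$. By (13), the regret averaged over the random payoff is at least $T\varepsilon/64$. Some fixed payoff has at least this regret. ∎

### 2.3 What partitions can achieve

**Definition 3 (Partition algorithm).** Before each round, a *partition algorithm* selects a measurable partition of $[0,1]^d$ with at most $T^2$ cells, and an arm distribution for each cell. It then plays from the distribution of the cell containing $z_t$. It is *convex* if all cells are convex. Its partitions are *prescribed* if they depend only on past contexts and internal randomness. The arm distributions may always depend on the entire past.

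With two arms, Contextual TreeUCB [22] is a convex partition algorithm whenever its tree is fitted to past observations, has at most $T$ leaves, and splits on the arm or along hyperplanes. Each arm then induces at most $T$ convex cells, and the decision is constant on their common refinement. This is true for any fitting criterion and any index that is constant on leaves.

**Theorem 3.** *Consider two arms and i.i.d. uniform contexts. Let $T$ be sufficiently large and $(\log T)^2\le d\le e^{\sqrt T}$. The minimax regret over payoffs satisfying (1) is:*

1. *$\Theta(T)$ for partition algorithms with prescribed partitions;*
2. *$\Theta(T/\log\log T)$ for convex partition algorithms, attained by axis-parallel trees;*
3. *$\Theta(T/\log T)$ for unrestricted algorithms.*

Part 3 follows from Theorems 1 and 2, because $\ell$ has order $\log T$.

#### 2.3.1 Prescribed partitions

Choose $i$ uniformly from $\{1,\dots,d\}$, and let $f(z,1)=z_i$ and $f(z,2)=1/2$. The optimal mean reward is $5/8$.

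Fix the partition used in one round. It is independent of $i$ and of the new context $z$. Let $S$ be the cell containing $z$. Independence of the coordinates gives $\sum_i\mathrm{MI}(z_i;S)\le H(S)\le2\log T$.

By Pinsker's inequality, even the best assignment of arms to cells gains over $1/2$ at most
$$\tfrac12\,\mathbb E\big|\mathbb E[z_i\mid S]-\tfrac12\big|\le\tfrac12\sqrt{\mathrm{MI}(z_i;S)/2}.$$
The average over $i$ is at most $\frac12\sqrt{(\log T)/d}\le1/16$. So some $i$ gives $R_T\ge T/16$. ∎

#### 2.3.2 Learned trees: the upper bound

We use Friedgut's theorem ([12]; [18, Section 9.6]). For every $\eta>0$, a $\{0,1\}$-valued function $F$ agrees, outside a set of measure $\eta$, with a Boolean function of at most $\exp(CI(F)/\eta)$ bits.

Let $n=\lfloor c\log\log T\rfloor$, with $c$ small. For an arm $a$, apply Claim 2 to $f_a=f(\cdot,a)$ with $n$ digits. We have
$$\int_0^1I(\mathbf 1\{\bar f_a>u\})\,du=I(\bar f_a)\le1.$$
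So there are thresholds $u_i\in((i-1)/n,i/n)$ whose indicators $F_i=\mathbf 1\{\bar f_a>u_i\}$ satisfy $\frac1n\sum_iI(F_i)\le1$. Their average is within $1/n$ of $\bar f_a$.

Apply Friedgut's theorem to each $F_i$ with $\eta=(1+I(F_i))/n$, and average the resulting functions. This gives $g_a$ with $\|f_a-g_a\|_1\le4/n$, depending on at most $ne^{Cn}$ digits. The policy $\arg\max_ag_a$ loses at most $8/n$ per round.

Put $J=\lfloor(\log_2T)/(2n)\rfloor$. For small $c$, we have $J\ge2ne^{Cn}$. Let $\Pi$ contain all policies that choose $J$ coordinates, cut each into $2^n$ equal intervals, and assign an arm to each resulting box. These are axis-parallel trees with at most $\sqrt T$ leaves, and they include the policy above.

Since $\log|\Pi|\le J\log d+\sqrt T$, Claim 1 gives
$$R_T\le8T/n+CT^{3/4}\sqrt{\log T}\le CT/\log\log T.$$
Exp4 follows one tree in each round, so it is a convex partition algorithm. ∎

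#### 2.3.3 Convex partitions: the lower bound

We construct one payoff that defeats every convex partition algorithm, even if the payoff is known. It is a continuous version of the tribes function [4], with each tribe placed at the center of its cube.

Put $w=\lceil\log_2(48\log T)\rceil$ and $m=16\cdot2^w$. For large $T$, we have $mw\le d$. Take $m$ disjoint blocks $z^{(1)},\dots,z^{(m)}$ of $w$ coordinates each. Let $o$ be the center of $[0,1]^w$, and define
$$\psi(z)=\min_j\|z^{(j)}-o\|_\infty.$$

**Claim 3.** *If $Z$ is uniform on a convex subset of $[0,1]^d$ with volume at least $T^{-3}$, then $\mathbb P\{\psi(Z)\le1/4\}\ge1/2$.*

*Proof.* Reveal the blocks in order. Let $p_j$ be the conditional density of block $j$ given the earlier ones. It is log-concave, because marginals of log-concave densities are log-concave (Prékopa's theorem), and so are their sections. The chain rule gives
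$$\sum_j\mathbb E\,\mathrm{KL}(p_j\|\lambda)\le3\log T.$$
Call step $j$ *regular* if $\mathrm{KL}(p_j\|\lambda)\le1/32$. The expected number of irregular steps is at most $96\log T\le m/8$. So at least $m/2$ steps are regular, except with probability $1/4$.

At a regular step, $p_j$ is within $1/8$ of uniform in total variation. The convex set $S=\{p_j\ge1/2\}$ therefore has volume at least $3/4$. It meets its reflection through $o$, so it contains $o$.

It follows that $(S+o)/2$ lies in both $S$ and the central box $[1/4,3/4]^w$. Block $j$ thus lands in that box with conditional probability at least $\frac12\cdot\frac34\cdot2^{-w}\ge2^{-w}/4$.

Regularity is determined before the block is revealed. The probability of having at least $m/2$ regular steps and missing the box at all of them is therefore at most
$$(1-2^{-w}/4)^{m/2}\le e^{-2}<1/4.\qquad∎$$

Let $\varepsilon=1/(4w)$. Define $f(z,2)=1/2$ and $f(z,1)=1/2+\Delta(z)$, where
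$$\Delta(z)=\frac\varepsilon2-\min\big\{\varepsilon,(\psi(z)-1/4)_+\big\}.$$
This payoff satisfies (1). We have $|\Delta|\le\varepsilon/2$, and $\Delta=\varepsilon/2$ where $\psi\le1/4$.

By Claim 3, $\Delta$ has nonnegative integral over every convex cell of volume at least $T^{-3}$. The smaller cells have total volume at most $1/T$. So the decision rule in any round improves on always playing arm 1 by at most $\varepsilon/(2T)$.

The optimal policy improves on arm 1 by $\varepsilon/2$ wherever $\psi\ge1/4+\varepsilon$. That set has volume
$$\big(1-2^{-w}(1+1/w)^w\big)^m\ge(1-e2^{-w})^m\ge e^{-32e}.$$
Hence $R_T\ge\frac{\varepsilon T}2(e^{-32e}-1/T)\ge cT/\log\log T$. This completes the proof of Theorem 3. ∎

## 3 Conclusion

We determined the minimax regret of Lipschitz contextual bandits for $d\ge\log T$. With $A$ arms at mutual distance one, sublinear regret is possible exactly when $\log A+\kappa=o(\ell)$. Learning the partition turns linear regret into sublinear regret on the entire Lipschitz class. Convex partitions still lose a factor of order $\log T/\log\log T$, which gives a worst-case reason to use estimates that vary within cells.

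Our algorithms enumerate large policy classes, and we have not optimized the constants. We do not know whether tree ensembles, or the softened kernels of [22], can attain the optimal rate.
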